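# Short Proofs of the Partial Aggregation Bounds for the Probability of a Union

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prékopa, Vizvári, Regős and Gao bound the probability of a union of $n$ events by solving one small linear program for each event. We give a self-contained proof of their result, including its closed forms: the lower bounds of orders 2 and 3 and the upper bounds of orders 2, 3 and 4, where the order is at most $n$. The four formulas that contain an integer part are obtained as a single formula, the Dawson–Sankoff bound applied with four different weights. One argument proves its validity and its optimality in the linear programs, with no classification of bases and no linear systems to solve. We also derive their two theorems on dual feasible bases of the multivariate binomial moment problem, for orders less than $n$, from the sign of one univariate polynomial.

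## 1 Introduction

In reliability theory and stochastic programming one often needs the probability $P=P(A_1\cup\dots\cup A_n)$ when only intersections of a few events can be evaluated. Let $N=\{1,\dots,n\}$, let $X_i$ be the indicator of $A_i$, and put $\nu=X_1+\dots+X_n$. For $K\subset N$ let $p_K$ be the probability that all $A_i$, $i\in K$, occur. Define

$$S_k=\sum_{|K|=k}p_K,\qquad S'_{ik}=\frac1k\sum_{|K|=k,\ i\in K}p_K .$$

Inclusion–exclusion needs all the $S_k$, and its truncations, the Bonferroni bounds, are often poor. Prékopa (1988) obtained better bounds from the *aggregated problems*

$$\min(\max)\sum_{j=1}^n y_j\quad\text{subject to}\quad\sum_{j=1}^n\binom jk y_j=S_k,\ \ k=1,\dots,m,\qquad y\ge0. \tag{1}$$

Closed forms for small $m$ are due to Dawson and Sankoff (1967), Kwerel (1975a,b), and Boros and Prékopa (1989).

Prékopa, Vizvári, Regős and Gao (2001), cited below as PVRG, choose an order $1\le m_i\le n$ for each event and consider the *partially disaggregated problems*

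$$\min(\max)\sum_{j=1}^n y_j\quad\text{subject to}\quad\sum_{j=1}^n\binom jk y_j=S'_{ik},\ \ k=1,\dots,m_i,\qquad y\ge0. \tag{2}$$

Let $L_i$ and $U_i$ denote the minimum and the maximum in (2). The result of Section 3 of PVRG is that $\sum L_i\le P\le\sum U_i$, that these bounds are at least as good as those from (1) when all $m_i\ge m$, and that they have five closed forms of low order. See also Prékopa and Gao (2005). The case $m_i=2$ contains the lower bound of Kuai, Alajaji and Takahara (2000), which strengthens that of de Caen (1997).

PVRG do not single out one main theorem. We take this result as the main one, and we also prove their Theorems 5.1 and 5.2, which underlie their second method. In both places the substantial work is imported from earlier papers, and that is the work we simplify.

**The closed forms.** PVRG quote these from the theory of (1), where they are derived by classifying the dual feasible bases and then finding a primal feasible one in each case. The simplest earlier treatment we know that reaches the third order bounds for (2) is that of Frolov (2015). He observes that the error is governed by a product $\prod_a(1-z/a)$, and lists suitable zeros for up to four moments. For two and three moments he then solves the primal and dual linear systems case by case, in a setting that also allows non-integer moments.

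Our error term is the same product. We split off its factors at $1$ and $n$ and treat them as a weight. The remaining factor is always the same quadratic, so the cases merge, and the optimal parameter is the integer part of a weighted mean. The ingredients are classical. Interpolation with nonnegative weights is the Chebyshev–Markov method, and absorbing endpoints into the weight is the device of Radau and Lobatto quadrature. Polynomial methods were applied to discrete moment problems by Prékopa (1990) and Sibuya (1991).

**The multivariate bases.** PVRG pass from binomial to power moments, determine the signs of multivariate divided differences, and apply two general interpolation theorems of Prékopa (1998). We avoid all three steps by noting that the dual polynomials depend only on the sum of their variables.

In Section 2 we compare problems (1) and (2). Section 3 contains the closed forms, and Section 4 a numerical example. Section 5 treats the multivariate bases. Section 6 records the graph bounds of PVRG, and Section 7 concludes. No result from the papers above is used in the proofs.

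## 2 Connection Between the Two Types of Problems

The argument of this section is already short in the literature. It is essentially that of PVRG and rests on de Caen's idea of sharing each outcome equally among the events that contain it.

**Theorem 2.1** *Let $1\le m_i\le n$ for every $i$. Problems (2) have finite optimum values, and*

$$L_1+\dots+L_n\ \le\ P\ \le\ U_1+\dots+U_n. \tag{3}$$

*These inequalities remain valid if any $L_i$ or $U_i$ is replaced by the objective value of a dual feasible solution of its problem, in particular of a dual feasible basis. If all $m_i\ge m$, then $\sum L_i$ is at least the minimum in (1), and $\sum U_i$ is at most the maximum in (1).*

**Proof** The number of $k$-sets of occurring events that include $A_i$ is $X_i\binom{\nu-1}{k-1}$. Hence

$$E\left[X_i\binom{\nu-1}{k-1}\right]=kS'_{ik}. \tag{4}$$

Since $\frac1j\binom jk=\frac1k\binom{j-1}{k-1}$, the numbers $y_{ij}=P(A_i,\ \nu=j)/j$, $j\in N$, are feasible in (2). The constraint with $k=1$ makes the feasible set bounded. Now $\sum_i y_{ij}=P(\nu=j)$, so summing $L_i\le\sum_j y_{ij}\le U_i$ over $i$ gives (3).

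By weak duality, a dual feasible solution can only lower $L_i$ or raise $U_i$. Finally, $\sum_iS'_{ik}=S_k$. Thus, if all $m_i\ge m$, the sum over $i$ of optimal solutions of (2) is feasible in (1). This gives the last assertion. $\square$

The proof of (3) applies to any nonnegative masses on the atoms of $A_1,\dots,A_n$ that reproduce the $p_K$ with $1\le |K|\le\max m_i$. Hence the fully disaggregated Boolean bounds of that order lie between the two sums in (3). Any upper bound may of course be truncated at 1.

## 3 The Closed Form Bounds, Using One Weighted Formula

Fix $i$, and write $s_k=S'_{ik}$. For a polynomial $g(z)$ put $\Lambda(g)=E[X_i\,g(\nu)]$. Then $\Lambda(g)\ge0$ whenever $g\ge0$ on $N$, and (4) says that

$$\Lambda\big((z-1)(z-2)\cdots(z-k+1)\big)=k!\,s_k. \tag{5}$$

The polynomials in (5), for $k=1,\dots,m_i$, span all polynomials of degree less than $m_i$. Therefore, in the variables $x_j=jy_j$, problem (2) becomes

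$$\min(\max)\sum_{j\in N}\frac{x_j}{j}\quad\text{subject to}\quad\sum_{j\in N}x_j\,g(j)=\Lambda(g)\ \text{ whenever }\deg g<m_i,\qquad x\ge0. \tag{6}$$

For $J\subset\{1,n\}$ define the polynomials

$$q(z)=\prod_{a\in J}\left(1-\frac za\right),\qquad r(z)=\frac{1-q(z)}z .$$

The weight $q$ vanishes on $J$. On the integer interval $N\setminus J$ it is positive if $1\notin J$ and negative if $1\in J$.

**Theorem 3.1** *Let $J\subset\{1,n\}$ and $m_i=|J|+2\le n$. Put*

$$u=\Lambda(q),\qquad v=\Lambda\big((z-1)q\big),\qquad h=1+\lfloor v/u\rfloor,$$

*with $h=1$ if $u=0$. Then*

$$B=\Lambda(r)+\frac{2u}{h+1}-\frac{v}{h(h+1)} \tag{7}$$

*equals $L_i$ if $1\notin J$, and equals $U_i$ if $1\in J$.*

**Proof** Suppose $u=0$. Since $q$ has constant sign, every feasible $x$ is supported on $J$, where $1/z=r(z)$. So $v=0$ and the objective is always $\Lambda(r)=B$.

Suppose now $u\ne0$. For every feasible $x$, the number $\theta=1+v/u$ is the mean of the points $j\in N\setminus J$ with weights $x_jq(j)/u\ge0$. Hence $h=\lfloor\theta\rfloor$ belongs to $N\setminus J$.

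*The bound.* Let

$$\ell(z)=\frac2{h+1}-\frac{z-1}{h(h+1)}$$

be the chord of $1/z$ through $h$ and $h+1$. Then

$$\frac1z-\big(r(z)+q(z)\ell(z)\big)=q(z)\,\frac{(z-h)(z-h-1)}{h(h+1)\,z}. \tag{8}$$

The polynomial $r+q\ell$ has degree less than $m_i$, and $\Lambda(r+q\ell)=B$. Thus every feasible $x$ satisfies

$$\sum_j\frac{x_j}j-B=\sum_jx_j\,q(j)\,\frac{(j-h)(j-h-1)}{h(h+1)\,j}. \tag{9}$$

A product of two consecutive integers is nonnegative. So the right-hand side is nonnegative if $1\notin J$ and nonpositive if $1\in J$.

*Attainment.* By (9) it suffices to find a feasible solution supported on $I=J\cup\{h,h+1\}$. If $h$ is the largest point of $N\setminus J$, then the mean $\theta$ equals $h$, and every feasible $x$ is already supported on $J\cup\{h\}$.

Otherwise $I$ consists of $m_i$ points of $N$. Let $\lambda_a$, $a\in I$, be the Lagrange polynomials of these points. Set $x_a=\Lambda(\lambda_a)$ for $a\in I$, and $x_j=0$ elsewhere. Since $g=\sum_a g(a)\lambda_a$ whenever $\deg g<m_i$, the equations in (6) hold.

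For $a\in J$ we have $x_a\ge0$, because

$$\lambda_a(z)=\frac{(z-h)(z-h-1)}{(a-h)(a-h-1)}\prod_{b\in J\setminus\{a\}}\frac{z-b}{a-b}\ \ge\ 0\quad\text{on }N.$$

The other two polynomials are $\lambda_h=(h+1-z)q(z)/q(h)$ and $\lambda_{h+1}=(z-h)q(z)/q(h+1)$. Therefore

$$x_h=\frac{u}{q(h)}\,(h+1-\theta)\ge0,\qquad x_{h+1}=\frac{u}{q(h+1)}\,(\theta-h)\ge0.\qquad\square$$

Formulas (25), (28), (29) and (30) of PVRG are the four choices of $J$. In each example $\Lambda(r)$, $u$ and $v$ are read off from (5), and $H=h(h+1)$.

**Example 1.** Let $m_i=2$ and $J=\emptyset$. Here $\Lambda(r)=0$, $u=s_1$ and $v=2s_2$, so

$$L_i=\frac2{h+1}s_1-\frac2Hs_2,\qquad h=1+\left\lfloor\frac{2s_2}{s_1}\right\rfloor .$$

**Example 2.** Let $m_i=3$ and $J=\{n\}$. Here $\Lambda(r)=s_1/n$, $nu=(n-1)s_1-2s_2$ and $nv=2(n-2)s_2-6s_3$, so

$$L_i=\frac{h+2n-1}{(h+1)n}s_1-\frac{2(2h+n-2)}{Hn}s_2+\frac6{Hn}s_3,\qquad h=1+\left\lfloor\frac{2(n-2)s_2-6s_3}{(n-1)s_1-2s_2}\right\rfloor .$$

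**Example 3.** Let $m_i=3$ and $J=\{1\}$. Here $\Lambda(r)=s_1$, $u=-2s_2$ and $v=-2s_2-6s_3$, so

$$U_i=s_1-\frac{2(2h-1)}Hs_2+\frac6Hs_3,\qquad h=2+\left\lfloor\frac{3s_3}{s_2}\right\rfloor .$$

**Example 4.** Let $m_i=4$ and $J=\{1,n\}$. Here $\Lambda(r)=s_1-2s_2/n$ and

$$-nu=2(n-2)s_2-6s_3,\qquad -nv=2(n-2)s_2+6(n-4)s_3-24s_4 .$$

Hence

$$U_i=s_1-\frac{2\big((h-1)(h-2)+(2h-1)n\big)}{Hn}s_2+\frac{6(2h+n-4)}{Hn}s_3-\frac{24}{Hn}s_4,$$

$$h=1+\left\lfloor\frac{(n-2)s_2+3(n-4)s_3-12s_4}{(n-2)s_2-3s_3}\right\rfloor .$$

The fifth closed form, formula (26) of PVRG, needs no chord.

**Example 5.** Let $m_i=2$, and take $q$ and $r$ from $J=\{1,n\}$. On $N$ we have $1/z=r+q/z\le r$, and $r$ is linear. So the objective is at most $\Lambda(r)$. Equality holds for the feasible solution supported on $\{1,n\}$ with $x_1=\Lambda(n-z)/(n-1)$ and $x_n=\Lambda(z-1)/(n-1)$. Thus

$$U_i=s_1-\frac2ns_2 .$$

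Substituting these values in (3), with the order chosen separately for each event, completes the proof of the main result.

**Remark.** The same proof works for $\Lambda(g)=E[\nu g(\nu)]$, where $s_k$ becomes $S_k$. It then gives the five corresponding closed forms for problem (1).

## 4 A Numerical Example for Section 3

The first example in Section 4 of PVRG has $n=6$ and $P=0.789$. The table lists the probabilities $P(A_i,\ \nu=j)$, which vanish for $j>4$, and the values of $h$ for $m_i=3$.

| $i$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $h$ for $L_i$ | $h$ for $U_i$ |
|---|---|---|---|---|---|---|
| 1 | 0 | 0.056 | 0.147 | 0.089 | 2 | 3 |
| 2 | 0.198 | 0.022 | 0.156 | 0 | 1 | 2 |
| 3 | 0 | 0.056 | 0.134 | 0.089 | 2 | 3 |
| 4 | 0 | 0.088 | 0.200 | 0 | 2 | 2 |
| 5 | 0 | 0.066 | 0.225 | 0.089 | 2 | 3 |
| 6 | 0 | 0 | 0.212 | 0.089 | 3 | 3 |

Identity (9) gives the errors directly:

$$\sum U_i=0.789+\frac{0.056+0.056+0.066}{12}\approx0.803833,$$

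$$\sum L_i=0.789-\frac{0.156}{6}-\frac{3\cdot0.089}{36}\approx0.755583 .$$

The upper bound agrees with Table 1 of PVRG. That table reports the weaker lower bound $0.73145$, which is what Example 2 gives if $20$ is put in place of $n=6$.

## 5 Dual Feasible Bases for Subdivided Event Sequences

Split the events into $t$ groups of sizes $n_1,\dots,n_t$, and let $1\le m<n$. Put $\mathbf n=(n_1,\dots,n_t)$ and

$$Z=\prod_{j=1}^t\{0,\dots,n_j\},\qquad |z|=z_1+\dots+z_t,\qquad\binom z\alpha=\prod_{j=1}^t\binom{z_j}{\alpha_j},$$

$$B_\Delta=\{z\in Z:\ |z|\le m\},\qquad B^\Delta=\{\mathbf n-z:\ z\in B_\Delta\}.$$

Let $S_\alpha$ be the expectation of $\binom z\alpha$ when $z_j$ is the number of occurring events in group $j$. The multivariate binomial moment problem is

$$\min(\max)\sum_{z\in Z}f(z)x_z\quad\text{subject to}\quad\sum_{z\in Z}\binom z\alpha x_z=S_\alpha,\ \ \alpha\in B_\Delta,\qquad x\ge0. \tag{10}$$

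Constraints with some $\alpha_j>n_j$ would read $0=0$ and are omitted.

For the union, the objective $f_\cup$ is the indicator of $z\ne0$. For the intersection, the objective $f_\cap$ is the indicator of $z=\mathbf n$. The joint distribution of the group counts is feasible in (10), so the optimum values bound the corresponding probability. Put

$$Q(w)=\prod_{a=1}^m\left(1-\frac wa\right).$$

The following statement comprises Theorems 5.1 and 5.2 of PVRG.

**Theorem 5.1** *For $1\le m<n$, the sets $B_\Delta$ and $B^\Delta$ index bases of (10). They have the following dual polynomials and are dual feasible in the indicated problems.*

| objective | basis | dual polynomial | $m$ odd | $m$ even |
|---|---|---|---|---|
| $f_\cup$ | $B_\Delta$ | $1-Q(\lvert z\rvert)$ | max | min |
| $f_\cup$ | $B^\Delta$ | $1$ | max | max |
| $f_\cap$ | $B_\Delta$ | $0$ | min | min |
| $f_\cap$ | $B^\Delta$ | $Q(n-\lvert z\rvert)$ | min | max |

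**Proof** The rows of (10) span the space $V$ of functions on $Z$ given by polynomials of degree at most $m$. We have $\binom\alpha\alpha=1$, and $\binom z\alpha=0$ unless $\alpha\le z$ componentwise. So the submatrix on $B_\Delta$, ordered by coordinate sum, is unit triangular, and $B_\Delta$ is a basis. The reflection $z\mapsto\mathbf n-z$ preserves $V$, so $B^\Delta$ is a basis too.

The dual polynomial of a basis is the unique $g\in V$ that equals $f$ on it. Dual feasibility means $g\le f$ on $Z$ in the minimization problem, and $g\ge f$ on $Z$ in the maximization problem.

Take $f=f_\cup$ and $g=1-Q(|z|)$. The difference $f-g$ vanishes at $0$ and equals $Q(|z|)$ elsewhere. This is zero for $1\le|z|\le m$, and has sign $(-1)^m$ for $|z|>m$. The first line of the table follows.

Since $m<n$, we have $0\notin B^\Delta$. So the constant $1$ agrees with $f_\cup$ on $B^\Delta$ and dominates it on $Z$, which is the second line.

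Finally, the map $g(z)\mapsto1-g(\mathbf n-z)$ sends $f_\cup$ to $f_\cap$, interchanges the two bases, and reverses inequalities. It carries the first two lines to the last two. $\square$

**Remark.** Comparing values at $w=0,\dots,m$ shows that $Q(w)=\sum_{k=0}^m(-1)^k\binom wk$. Vandermonde's identity then gives

$$1-Q(|z|)=\sum_{1\le|\alpha|\le m}(-1)^{|\alpha|-1}\binom z\alpha .$$

This is formula (47) of PVRG, and reflection gives their formula (48).

It also shows that the bound from $B_\Delta$ for the union is the Bonferroni sum $S_1-S_2+\dots\pm S_m$, whatever the subdivision. For instance, the value $114.75$ in the first example of their Section 6 is $9-44.25+150$. Any gain from subdividing must therefore come from other bases.

## 6 The Bounds Based on Graphs

For completeness we include the two bounds with which PVRG extend the tree bound of Hunter (1976), their Lemmas 7.2 and 7.3. The proof is their counting argument, applied outcome by outcome, and we claim no substantial simplification here.

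**Lemma 6.1** *For $n\ge3$ and distinct $k,l\in N$,*

$$P\le S_1-\sum_{i\ne k,l}(p_{ik}+p_{il})+(n-3)p_{kl}.$$

*If $G$ is a graph on $N$ with exactly one circuit, and $k,l$ are distinct vertices of that circuit, then*

$$P\le S_1-\sum_{\{i,j\}\in E(G)}p_{ij}+p_{kl}.$$

**Proof** Replace $S_1$ by $\nu$ and each $p_{ij}$ by $X_iX_j$. Both right-hand sides vanish when $\nu=0$. It suffices to show that they are at least 1 when $\nu\ge1$, and then take expectations.

Let $d\le n-2$ be the number of occurring events other than $A_k$ and $A_l$. The first expression equals $d$, $1$ or $n-1-d$, according as none, one or both of $A_k,A_l$ occur. In each case it is at least 1.

For the second expression, consider the subgraph of $G$ induced by the occurring events. If it is a forest, it has at most $\nu-1$ edges. Otherwise it contains the circuit, it has at most $\nu$ edges, and $X_kX_l=1$. $\square$

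## 7 Conclusions

The closed form partial aggregation bounds follow from the single identity (8), apart from the second order upper bound, which is more elementary still. The choice of the weight $q$ determines the order and direction of the bound. The weighted mean determines the chord, and the Lagrange polynomials supply a solution that attains the bound in (2).

The two multivariate basis theorems follow from the sign of $Q$ at the integers. We have not reproved the more general theorems of Prékopa (1998), which cover other objective functions, since the results of PVRG do not need them.
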